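# When Can One Size Fit All? Sharp Degree Limits for Structural Disparity in Two-Class Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Real graphs mix homophilic and heterophilic nodes, and a Graph Neural Network (GNN) that helps one kind often falls below a feature-only MLP on the other. Mao et al. study this in the block model CSBM-S. Their separability analysis asks for degree $d>\delta^{-2}$, where $\delta$ is the least value of $|h+h'-1|$ over the homophily ratios of the subgroups. We determine how far this can be improved for two balanced classes with Gaussian features, equal expected degrees and known parameters. One nonlinear one-hop GNN beats the best MLP on every subgroup once $d\ge1/\delta$. For $d<1/\delta-2$ there are undirected models in which asymptotically no classifier does so, even given the whole graph and all other labels. For $\delta^{-1}\ll d\ll\delta^{-2}$, the gain that can be guaranteed to every subgroup in the worst model is $\exp(-(1+o(1))\pi^2/(4\kappa\delta^2d))$. Here $\kappa$ is an explicit feature constant for one-hop classifiers, and $\kappa=1$ for fully informed ones. At the scale $d\asymp\delta^{-2}$, the guaranteed accuracy is asymptotically a theta-function integral. Behind these formulas is an extremal theorem: at every level of Gaussian noise, the even and odd integers are the hardest unit-separated subsets of the line to tell apart.

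## 1 Introduction

Mao et al. [1] observed that GNNs tend to outperform MLPs on nodes with the majority structural pattern and to underperform them on the rest. They asked whether one model can serve all nodes.

Their Lemmas 2 and 3 quantify the difficulty. Take one class from a subgroup with homophily ratio $h$ and the other class from a subgroup with ratio $h'$. In their Gaussian description of aggregated features, mean aggregation improves linear separability when
$$d>(h+h'-1)^{-2}.\tag{1}$$
For their example $h=0.9$, $h'=0.2$, this means more than 100 neighbors.

The same example shows that (1) is not the last word. Put $s=2h-1$, so the two subgroups have $s=0.8$ and $s=-0.6$. The neighbors of a node with label $y=\pm1$ have mean label $ys$. Three neighbors give an unbiased estimate of any cubic in $ys$, in particular of $y\,s(s^2-\frac12)$. This quantity has the sign of $y$ in both subgroups, so a small multiple of the estimate improves the MLP score on both.

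Two neighbors are not enough. If the subgroups are weighted $3:4$, the joint law of two neighbor labels does not depend on $y$.

Condition (1) concerns one pair of subgroups and one aggregation rule. Later analyses of mixed patterns also treat particular filters [3, 4, 5]. This leaves two questions. How many neighbors does any classifier need in order to benefit all subgroups? How large can the common benefit be?

**Present work.** We answer both questions in the two-class model. **First**, we find the exact degree at which one one-hop classifier can beat the MLP everywhere. In the worst case it is, within two, the square root of the threshold (1), and depth and labels cannot lower it. **Second**, we show that equally spaced homophily ratios are asymptotically the hardest. This gives the limiting accuracy at the scale of (1) and the sharp exponent between the two scales. **Third**, we show that the remedies suggested in [1], higher-order information and gating, cannot remove the obstruction.

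## 2 Preliminaries

**Data model.** We use an undirected version of the generalized CSBM-S of [1]. That model prescribes the homophily ratio of each subgroup but not how the subgroups are joined, so we make this choice explicit.

**Definition 1 (CSBM-S with a wiring).** Let $S\subset(-1,1)$ be a finite set of *levels* with shares $\Pr(s)>0$. Each of $n$ nodes independently receives a *type* $t=(y,s)$, where $y$ is uniform on $\{\pm1\}$ and independent of $s$. Its feature is $x=ry+N(0,1)$, with $r>0$ fixed. A *wiring* is a symmetric function $W\ge0$ on pairs of types such that, for a random type $t'=(y',s')$,
$$\mathbb E\,W(t,t')=1,\qquad \mathbb E\,y'W(t,t')=ys .$$
Given the types, edges appear independently with probabilities $DW(t,t')/n$.

Every type has expected degree about $D$, and level $s$ has homophily ratio $h=(1+s)/2$. Features $N(\mu_y,I)$ in any dimension reduce to this form by centering and projecting, with $2r=\|\mu_+-\mu_-\|$. Write $\varphi,\Phi$ for the standard normal density and distribution function. The best MLP has accuracy $\Phi(r)$ on every subgroup.

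**Mirror gap and alternation number.** The *mirror gap* is
$$\delta(S)=\min_{s,s'\in S}|s+s'|/2=\min|h+h'-1|,$$
where $s=s'$ is allowed. Imposing (1) on all pairs amounts to $d>\delta(S)^{-2}$. When $\delta(S)>0$, list $S$ by increasing modulus. The *alternation number* $a(S)$ is the number of sign changes in this list.

**Classifiers.** Classifiers may be randomized and know the model parameters, but not the type of the target node $v$. We study two extremes.

- A *one-hop* classifier sees the features of $v$ and of its neighbors. For these we set $\kappa_{\rm hop}=\mathbb E\tanh^2(rx)\in(0,1)$.
- A *fully informed* classifier sees the whole graph, all features, and the types of all nodes except $v$. This covers GNNs of any depth, graph transformers and learned gates. For these we set $\kappa_{\rm all}=1$.

**Guaranteed accuracy.** As in (1), we consider nodes of a given degree $d\ge1$. The *worst-subgroup accuracy* of a classifier is
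$$\min_{s\in S}\Pr(\hat y_v=y_v\mid s_v=s,\ d_v=d).$$
Maximize it over classifiers of one kind, take $\limsup_{n\to\infty}$ with $D$ fixed, and then take the infimum over all models with $\delta(S)\ge\delta$. Call the results $\mathrm{Acc}_{\rm hop}(\delta,d)$ and $\mathrm{Acc}_{\rm all}(\delta,d)$. By Lemma 1 they do not depend on $D$, so one may take $D=d$. A statement about $\mathrm{Acc}$ and $\kappa$ without subscripts holds for both kinds.

## 3 Limits of GNNs on nodes with different structural patterns

**Organization.** Section 3.1 decides when a common gain exists. Section 3.2 identifies the hardest arrangement of patterns, and Section 3.3 computes the size of the gain. Related work is in Appendix A and proof details are in Appendices B–F.

### 3.1 How many neighbors does one size need?

**Theorem 1 (Exact degree threshold).** *Let $\delta(S)>0$ and $a=a(S)$.*

*(i) If $d\ge2a+1$, one one-hop classifier has accuracy greater than $\Phi(r)$ on every subgroup, for all shares and wirings.*

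*(ii) If $d\le2a$, no one-hop classifier has accuracy greater than $\Phi(r)$ on every subgroup, for any shares or wiring. Suppose also that the level $s^*$ of largest modulus has share at least $(1+|s^*|)/2$. Then*
$$W(t,t')=1+yy'ss'/\bar s,\qquad \bar s=\mathbb E s,\tag{2}$$
*is a wiring, and under it every fully informed classifier has worst-subgroup accuracy at most $\Phi(r)+O(D/\sqrt n)$.*

The classifier in (i) is a single message-passing layer. It sums the first $2a+1$ powers of $\tanh(rx_u)$ over the neighbors $u$ and adds a polynomial in these sums to $x_v$. With one homophilic and one heterophilic pattern and $\delta(S)>0$, the threshold is exactly three.

**Corollary 1.** *Let $0<\delta<1$. If $d\ge1/\delta$, then in every model with mirror gap at least $\delta$ some one-hop classifier beats the MLP on all subgroups. If $d<1/\delta-2$, then $\mathrm{Acc}_{\rm hop}(\delta,d)=\mathrm{Acc}_{\rm all}(\delta,d)=\Phi(r)$.*

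### 3.2 Which patterns are hardest to fit together?

The neighbors of $v$ provide a noisy measurement of $y_vs_v$. This number lies in $S$ or in $-S$ according to the label, and the two sets are $2\delta(S)$ apart. We therefore ask which separated sets are hardest to distinguish under noise.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density and let $K$ denote convolution with it. Define the theta function
$$g(u)=\sum_{k\in\mathbb Z}\varphi_\sigma(u-2k)=\frac12+\sum_{k\ge1}e^{-\pi^2\sigma^2k^2/2}\cos(\pi ku).$$

**Theorem 2 (Even against odd is hardest).** *Let $\mu,\nu$ be probability measures on $\mathbb R$ with finite supports at distance at least $1$ from each other. For all $\sigma>0$ and $\alpha,\beta\ge0$,*
$$\int_{\mathbb R}\max\{\alpha K\mu,\ \beta K\nu\}\ \ge\ \int_0^2\max\{\alpha g(u),\ \beta g(u-1)\}\,du .$$
*Equality holds in the limit $N\to\infty$ when $\mu$ is uniform on $\{2k:|k|\le N\}$ and $\nu$ is its translate by $1$.*

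One configuration is thus least favorable for every noise level and all prior odds. The number of atoms is unrestricted, and atoms of the same measure may be arbitrarily close. We need all prior odds because the node's own feature changes them.

### 3.3 How much can every subgroup gain?

For $z>0$, take $\sigma^2=1/(4z)$ in $g$ and define
$$\Theta(z)=\frac12\int_{\mathbb R}\int_0^2\max\{\varphi(x-r)g(u),\ \varphi(x+r)g(u-1)\}\,du\,dx .$$
This function is continuous. It tends to $\Phi(r)$ as $z\to0$ and to $1$ as $z\to\infty$.

**Theorem 3 (Limit at the scale $\delta^{-2}$).** *If $\delta\to0$ and $\kappa\delta^2d\to z\in(0,\infty)$, then $\mathrm{Acc}(\delta,d)\to\Theta(z)$.*

**Theorem 4 (Sharp exponent between the scales).** *If $\delta d\to\infty$ and $\delta^2d\to0$, then*
$$\mathrm{Acc}(\delta,d)-\Phi(r)=\exp\Big(-(1+o(1))\frac{\pi^2}{4\kappa\delta^2d}\Big).$$

In both theorems the hard levels are consecutive terms of the progression $\delta(1+4\mathbb Z)$. Their homophily ratios are equally spaced with step $2\delta$.

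**Summary.** For some gain on every subgroup, the threshold $\delta^{-2}$ can be lowered to $\delta^{-1}$ and no further. For a gain bounded away from zero, the order $\delta^{-2}$ is necessary for every architecture in the worst case. That order is also sufficient for a single one-hop classifier, however many subgroups there are.

## 4 Implications of the limits

### 4.1 Deeper GNNs

In [1], the benefit of depth is attributed to the decay of higher-order homophily differences. Such decay is not sufficient.

Types along a path form a Markov chain with transition probabilities $W(t,t')\Pr(t')$. Under (2), $\mathbb E[y's'\mid t]=\lambda ys$ with $\lambda=\mathbb Es^2/\bar s$. The endpoint of a path of length $k$ from a node of level $s$ therefore shares its label with probability $(1+s\lambda^{k-1})/2$. In Theorem 1(ii) we have $\mathbb Es^2<|s^*|^2\le|\bar s|$, so $|\lambda|<1$. The differences between subgroups decay geometrically, yet no depth yields a common gain.

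Theorems 3 and 4 also measure what extra information is worth. In their regimes and in the worst case, seeing the whole graph and all other types is equivalent to multiplying the degree by $1/\kappa_{\rm hop}$.

### 4.2 Gating between patterns

Adaptive gating is proposed in [1] and developed in [4]. Its guarantee in [4] applies each filter to the correct set of nodes, and this knowledge can account for the entire benefit.

Take $\lceil d/2\rceil+1$ levels with increasing moduli in $[0.5,0.6]$ and alternating signs. Give the last one 80% of the nodes and use the wiring (2). Every homophily ratio lies in $[0.2,0.25]$ or $[0.75,0.8]$.

A gate that is told $\operatorname{sign}(s_v)$ can predict $\operatorname{sign}\big(s_v\sum_{u\sim v}\tanh(rx_u)\big)$. By Hoeffding's inequality, its error on each subgroup is at most $e^{-\kappa_{\rm hop}^2d/8}$. By Theorem 1(ii), any gate computed from the data leaves some subgroup asymptotically at or below MLP accuracy.

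## 5 Conclusion & Discussion

In the two-class CSBM-S, the number of alternations between homophilic and heterophilic levels decides whether one one-hop GNN can fit all. The worst-case size of the common gain is governed by an arithmetic progression of levels.

The results have the following limits.

- Subgroups are defined by their generative homophily ratio, not by the realized fraction of same-label neighbors.
- The classifiers know the parameters. We do not study the cost of learning them.
- The bounds for fully informed classifiers use the wiring (2), and other wirings can be easier. Their exact constants in Theorems 3 and 4 are approached as the minority shares tend to zero.
- For the best deep GNN that sees no labels, we only place the guaranteed accuracy between $\mathrm{Acc}_{\rm hop}$ and $\mathrm{Acc}_{\rm all}$.

# Appendix

## A Related work

**Structural disparity.** The single-pattern form of (1) is from [2], and [1] extends it to pairs of patterns. Loveland et al. [3] show degradation when local and global homophily differ. Han et al. [4] show that a global low-pass classifier fitted to homophilic nodes has large loss on heterophilic ones. They also prove separability with pattern-specific filters at degree $\omega(\log^2n)$, and [5] treats a degree-corrected model in the same way. Ness et al. [8] observe that improving rare-homophily nodes often harms the others. Bayes-optimal local rules and the value of depth are studied for average accuracy in [6, 7]. Our results differ in two ways:

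- The impossibility results cover all classifiers and concern the worst subgroup.
- The matching classifiers serve all subgroups at once and are not told the pattern of the target node.

**Mixtures.** The moment matching in Theorem 1(ii) is the mechanism behind the classical threshold of $2k-1$ trials for identifying a mixture of $k$ binomials [9, 10]. Interlacing measures with matched moments also appear in [11]. Complex-analytic bounds for distances between mixtures appear in [12].

**Perfect splines and statistical tools.** Step 1 of Lemma 4 adapts the classical existence and extremality of perfect splines with prescribed zeros [14, 15]. Comparison by counting zeros, used in Step 2, is a standard method of that theory. To our knowledge, the resulting Theorem 2 is new. We also use Hoeffding's decomposition and Le Cam's local asymptotic normality, for which see [16].

## B Proof details of the reduction to one neighborhood

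Under $P_0$, let $\tau_1,\dots,\tau_d$ be i.i.d. symmetric variables in $[-1,1]$ with second moment $\kappa$. In the one-hop case $\tau=\tanh(rx)$ for the feature $x$ of a random node. In the fully informed case $\tau$ is a uniform sign. For $|\theta|\le1$, let $P_\theta$ have density
$$\ell(\theta)=\prod_{j=1}^d(1+\theta\tau_j)$$
with respect to $P_0$.

In the *star experiment*, a node of type $(y,s)$ reveals $x\sim N(ry,1)$ and an independent sample from $P_{ys}$. Let $V(S,d)$ be the optimal worst-subgroup accuracy in this experiment.

**Lemma 1.** *(i) In every model on $S$, the one-hop optimum is $V_{\rm hop}(S,d)$, and the fully informed optimum is at least $V_{\rm all}(S,d)$.*

*(ii) Suppose $|\bar s|\ge|s^*|^2>0$, and put $\beta=|s^*/\bar s|$. Then (2) is a wiring, and under it the fully informed optimum is at most $V_{\rm all}(\beta S,d)+O(D/\sqrt n)$.*

*(iii) $\mathrm{Acc}(\delta,d)=\inf\{V(S,d):\delta(S)\ge\delta\}$.*

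*Proof.* Condition on $t_v=(y,s)$ and on the neighbor set of $v$, and put $\theta=ys$. Since $\mathbb EW(t_v,t')=1$, the law of the neighbor set does not depend on $t_v$. The other types are conditionally independent. Relative to the prior, a neighbor's type has density $W(t_v,\cdot)$, and a non-neighbor's type has density $(1-DW(t_v,\cdot)/n)/(1-D/n)$.

(i) Neighbor labels are i.i.d. signs with mean $\theta$. Their features have density $1+\theta\tanh(rx)$ relative to the feature of a random node. These are the two star experiments.

(ii) We have $|W-1|\le1$, and the two wiring identities follow by taking expectations. A non-neighbor's type has $\chi^2$-divergence at most $(D/(n-D))^2$ from the prior. By Pinsker's inequality, replacing all non-neighbor types by draws from the prior costs $O(D/\sqrt n)$ in total variation.

A neighbor's type has density $1+\theta b(t')$, where $b=y's'/\bar s$ has mean zero and $|b|\le\beta$. Since $|\beta\theta|\le1$, we can generate it by drawing a sign $\tau$ with mean $\beta\theta$ and then drawing $t'$ with density $1+\tau b/\beta$. Given the other nodes' types, their features and the edges among them do not depend on $t_v$. So, up to the stated error, the whole input can be simulated from the star experiment on $\beta S$.

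(iii) The one-hop case is (i). For the other case let $\Pr(s^*)\to1$. Then (ii) applies and $\beta\to1$. Coupling the signs gives $|V_{\rm all}(\beta S,d)-V_{\rm all}(S,d)|\le d(\beta-1)/2$. ∎

For probability measures $P,Q$, define
$$\mathrm{Bay}(P,Q)=\frac12\int_{\mathbb R}dx\int\max\{\varphi(x-r)\,dP,\ \varphi(x+r)\,dQ\}.$$
This is the Bayes accuracy from $x$ and a side observation whose law is $P$ or $Q$ according to the label. Processing the side observation cannot increase it. It is Lipschitz in total variation, and $\mathrm{Bay}(P,P)=\Phi(r)$.

For a probability vector $w$ on $S$, put $P_w^\pm=\sum_sw_sP_{\pm s}$. The vectors of subgroup accuracies of randomized rules form a bounded convex set, so the minimax theorem gives
$$V(S,d)=\min_w\mathrm{Bay}(P_w^+,P_w^-).\tag{3}$$

We will also use
$$\mathrm{Bay}(P,Q)\le\Phi(r)+C_r\int\frac{(dP-dQ)^2}{dP+dQ}.\tag{4}$$
To see this, put $m=(dP-dQ)/(dP+dQ)$. Then $\mathrm{Bay}(P,Q)=\frac12\int J(m)\,(dP+dQ)$, where
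$$J(m)=\tfrac{1+m}2\,\Phi\big(r+\tfrac{\operatorname{artanh}m}{r}\big)+\tfrac{1-m}2\,\Phi\big(r-\tfrac{\operatorname{artanh}m}{r}\big).$$
The function $J$ is even, smooth near $0$ and at most $1$. Hence $J(m)\le\Phi(r)+C_rm^2$.

## C Proof details of the degree threshold

**Lemma 2.** *For every real polynomial $p$ of degree at most $m\le d$ there is a statistic $T(\tau_1,\dots,\tau_d)$ such that, for $|\theta|\le1$,*
$$\mathbb E_\theta T=p(\theta),\qquad \mathbb E_\theta T^2\le\sum_{k=0}^m\frac{p^{(k)}(\theta)^2}{k!^2\,\kappa^k\binom dk}.$$

*Proof.* The variables $\xi_j=\tau_j/\kappa$ have $\mathbb E_\theta\xi_j=\theta$ and $\mathbb E_\theta\xi_j^2=1/\kappa$. Let $e_k(\xi)$ be the average of $\prod_{j\in I}\xi_j$ over the $k$-element sets $I$. For $p(\theta)=\sum p_k\theta^k$, take $T=\sum p_ke_k(\xi)$. The binomial theorem gives
$$T=\sum_k\frac{p^{(k)}(\theta)}{k!}\,e_k(\xi-\theta).$$
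Under $P_\theta$ the terms are orthogonal, and $\mathbb E_\theta e_k(\xi-\theta)^2\le\kappa^{-k}/\binom dk$. ∎

**Lemma 3.** *Suppose $y\,\mathbb E_{ys}T\ge b>0$ and $\mathbb E_{ys}T^2\le M$ for all $y=\pm1$ and $s\in S$. With $\lambda=4\varphi(r)b/M$, the rule $\operatorname{sign}(x+\lambda T)$ has accuracy at least $\Phi(r)+2\varphi(r)^2b^2/M$ on every subgroup.*

*Proof.* Since $|\Phi''|\le1/4$, the accuracy on type $(y,s)$ is
$$\mathbb E_{ys}\Phi(r+\lambda yT)\ge\Phi(r)+\lambda\varphi(r)b-\lambda^2M/8.\qquad∎$$

**Proof of Theorem 1.** (i) At each sign change in the ordered list of levels, choose $c_i$ strictly between the two moduli. For one choice of sign, the odd polynomial $p(s)=\pm s\prod_{i=1}^a(s^2-c_i^2)$ is positive on $S$. Its degree is $2a+1\le d$, so Lemmas 1(i), 2 and 3 give the classifier. By Newton's identities, $T$ is a polynomial in the first $2a+1$ power sums of the $\tau_j$.

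(ii) Choose $s_0,\dots,s_a\in S$ with increasing moduli and alternating signs. The numbers
$$\frac1{s_j\prod_{i\ne j}(s_j^2-s_i^2)},\qquad 0\le j\le a,$$
all have the same sign. Normalize them to a probability vector $w$. For $0\le k<a$, the moment $\sum_jw_js_j^{2k+1}$ is proportional to the divided difference of $u^k$ at the $a+1$ points $s_j^2$, which is zero.

The polynomial $\ell(\theta)-\ell(-\theta)$ is odd and has degree at most $2a-1$. Hence $P_w^+=P_w^-$, and (3) gives $V(S,d)=\Phi(r)$. This proves the one-hop claim.

The condition on the share gives $|\bar s|\ge|s^*|(2\Pr(s^*)-1)\ge|s^*|^2$. The argument above also applies to $\beta S$, so Lemma 1(ii) finishes the proof. ∎

**Proof of Corollary 1.** For $s_0,\dots,s_a$ as above, $|s_0|\ge\delta$ and $|s_{j+1}|-|s_j|=|s_{j+1}+s_j|\ge2\delta$. Hence $(2a+1)\delta<1$, and Theorem 1(i) applies when $d\ge1/\delta$.

If $d<1/\delta-2$, take $a=\lceil d/2\rceil$ and $S=\{(-1)^j(2j+1)\delta:0\le j\le a\}$. This set lies in $(-1,1)$, has mirror gap $\delta$ and has alternation number $a$. Apply Theorem 1(ii). ∎

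## D Proof details of the extremal theorem

Say that $f$ has *at most $k$ sign changes* if $\mathbb R$ splits into at most $k+1$ intervals, on each of which $f\ge0$ a.e. or $f\le0$ a.e. We use the classical variation-diminishing property of the Gaussian kernel [13].

**(VD)** If $f$ is bounded, is not a.e. zero and has at most $k$ sign changes, then $Kf$ has at most $k$ real zeros, counted with multiplicity. A nontrivial linear combination of $k+1$ distinct translates of $\varphi_\sigma$ has at most $k$ real zeros.

The next lemma transfers any periodic test to an arbitrary separated pair of sets.

**Lemma 4.** *Let $A,B\subset\mathbb R$ be finite, nonempty and at distance at least $1$. Let $\chi:\mathbb R\to[0,1]$ be measurable, even and $2$-periodic. There is a measurable $\psi:\mathbb R\to[0,1]$ with $K\psi\ge K\chi(0)$ on $A$ and $K\psi\le K\chi(1)$ on $B$.*

*Proof.* By evenness and periodicity, $K\chi$ takes a single value $c$ on $\frac12+\mathbb Z$. If $c\in\{0,1\}$, then $\chi=c$ a.e. and we take $\psi=c$.

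Otherwise let $\mathcal F$ be the set of measurable $f:\mathbb R\to[-c,1-c]$. A *step function with $m$ knots* takes the values $-c$ and $1-c$ alternately on $m+1$ intervals. Fix a sign $\eta$.

**Step 1: prescribed zeros.** We claim that for each $U=\{u_1<\dots<u_m\}$ there is a step function $f_U$ with $m$ knots such that $F_U=Kf_U$ satisfies:

- (a) $F_U(x)$ has the sign of $\eta\prod_i(x-u_i)$, and $f_U$ has sign $\eta$ near $+\infty$.
- (b) If $f\in\mathcal F$ and $Kf=0$ on $U$, then $Kf\le F_U$ wherever $F_U>0$, and $Kf\ge F_U$ wherever $F_U<0$.

Fix $x_0>u_m$. By weak-* compactness, the set
$$\{(Kf(u_1),\dots,Kf(u_m),Kf(x_0)):f\in\mathcal F\}$$
is compact and convex. Let $f_U$ maximize $\eta Kf(x_0)$ subject to $Kf=0$ on $U$. Its image is a boundary point of this set. A supporting hyperplane shows that $f_U$ maximizes $\int fH$ over $\mathcal F$, for some nontrivial combination $H$ of $m+1$ translates of $\varphi_\sigma$.

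By (VD), $H$ has at most $m$ zeros, so $f_U$ is a step function with at most $m$ knots. Since $F_U$ vanishes on $U$, (VD) forces exactly $m$ knots, simple zeros on $U$, and no other zeros. As $f=0$ is feasible, $\eta F_U(x_0)>0$. Finally, $F_U$ and $f_U$ have the same limit at $+\infty$. This proves (a).

For (b), let $0\le\lambda<1$. The function $f_U-\lambda f$ has the sign of $f_U$ everywhere, so $F_U-\lambda Kf$ has no zero outside $U$. By continuity in $\lambda$, it has the sign of $F_U$. Let $\lambda\to1$.

**Step 2: moving one zero.** Let $U'$ arise from $U$ by moving $u_i$ to $u_i'\ne u_i$ without changing the order. We claim that
$$|F_{U'}(x)|\ge|F_U(x)|\qquad\text{if } x<u_i<u_i'\ \text{ or }\ u_i'<u_i<x.\tag{5}$$

The difference $f_{U'}-f_U$ is not a.e. zero, and it has at most $m-1$ sign changes. Otherwise it would alternate strictly in sign at $m+1$ points that are not knots. Both step functions would then alternate at these points, so the last point would lie beyond all knots of both. But there they agree, by (a).

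Hence $\Delta=F_{U'}-F_U$ has simple zeros at the $m-1$ points $u_j$, $j\ne i$, and no others. Put $R(x)=\eta\prod_{j\ne i}(x-u_j)$. Then $\Delta/R$ has constant sign. Since $\Delta(u_i)=F_{U'}(u_i)$, property (a) shows that this is the sign of $u_i-u_i'$. For $x$ as in (5), it is also the sign of $x-u_i$. So $\Delta(x)$ has the sign of $R(x)(x-u_i)$, which is the sign of $F_U(x)$. This proves (5).

**Step 3: comparison with the lattice.** List $A\cup B$ in increasing order. Let $U$ consist of the midpoints of consecutive elements that belong to different sets. Choose $\eta$ so that $F_U>0$ on $A$ and $F_U<0$ on $B$.

Each point of $U$ is at least $\frac12$ from $A\cup B$. An element of $A\cup B$ lies between any two points of $U$, so those points are at least $1$ apart. Fix $x\in A\cup B$. The $j$-th point of $U$ on either side of $x$ is then at distance at least $j-\frac12$ from $x$. Let $U_0$ be obtained by placing each such point at distance exactly $j-\frac12$, on the same side.

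We pass from $U_0$ to $U$ by moving points away from $x$ one at a time, outermost first. By (a) and (5), $F_U(x)$ and $F_{U_0}(x)$ have the same sign, and $|F_U(x)|\ge|F_{U_0}(x)|$.

The functions $\chi(\cdot-x)-c$ and $\chi(\cdot-x+1)-c$ belong to $\mathcal F$, and their images under $K$ vanish on $U_0$. By (b),
$$F_U(x)\ge F_{U_0}(x)\ge K\chi(0)-c\quad(x\in A),$$
$$F_U(x)\le F_{U_0}(x)\le K\chi(1)-c\quad(x\in B).$$
Take $\psi=f_U+c$. ∎

**Proof of Theorem 2.** Let $\chi$ be the indicator of $\{u:\alpha g(u)\ge\beta g(u-1)\}$, which is even and $2$-periodic. Apply Lemma 4 to the supports of $\mu$ and $\nu$. Then
$$\int\max\{\alpha K\mu,\beta K\nu\}\ge\alpha\int K\psi\,d\mu+\beta\int(1-K\psi)\,d\nu\ge\alpha K\chi(0)+\beta(1-K\chi(1)).$$
This is the required bound, because $K\chi(j)=\int_0^2\chi(u)g(u-j)\,du$.

For the stated pair, $K\mu\le g/(2N+1)$ and $K\nu\le g(\cdot-1)/(2N+1)$ everywhere. The interval $[-2N-\frac12,2N+\frac32]$ consists of $2N+1$ periods, and both densities have mass $O_\sigma(1/N)$ outside it. This gives the reverse inequality in the limit. ∎

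## E Proof details of the limit at the scale $\delta^{-2}$

We prove Theorem 3 using Lemma 1(iii) and (3). Put $\sigma^2=1/(4z)$.

**Every model allows accuracy $\Theta(z)-o(1)$.** Under $P_\theta$, the statistic $\hat\theta=(\kappa d)^{-1}\sum_j\tau_j$ has mean $\theta$ and variance $(1-\kappa\theta^2)/(\kappa d)$. We add noise to equalize the variance. Fix $\varepsilon>0$, take independent standard normals $N_1,N_2$, and set
$$Y=\hat\theta+\hat\theta N_1/\sqrt d+\sqrt{\varepsilon/(\kappa d)}\,N_2 .$$

Along any convergent sequence of parameters $\theta\in[-1,1]$, the central limit theorem for bounded summands and Slutsky's lemma give
$$\sqrt{\kappa d}\,(\hat\theta-\theta)+\sqrt\kappa\,\hat\theta N_1\Rightarrow N(0,1).$$
After adding $\sqrt\varepsilon N_2$, the densities converge pointwise, hence in $L^1$ by Scheffé's lemma. By compactness of $[-1,1]$, the law of $Y/(2\delta)$ is within $o(1)$ of $N(\theta/(2\delta),(1+\varepsilon)\sigma^2)$ in total variation, uniformly in $\theta$.

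If $\delta(S)\ge\delta$, the sets $\pm S/(2\delta)$ are at distance at least $1$. Apply Theorem 2 with $\alpha=\varphi(x-r)$ and $\beta=\varphi(x+r)$, and integrate over $x$. Uniformly in $S$ and $w$,
$$\mathrm{Bay}(P_w^+,P_w^-)\ge\Theta\big(z/(1+\varepsilon)\big)-o(1).$$
Now let $\varepsilon\to0$.

**The progression allows no more.** Fix $N$. Let $L=\{\frac12+2k:|k|\le N\}$, let $S=2\delta L$, and let $w$ be uniform. Then $\delta(S)=\delta$, and $S\subset(-1,1)$ for small $\delta$. For fixed $u$,
$$\log\ell(2\delta u)=2\delta u\sum_j\tau_j-2\delta^2u^2\sum_j\tau_j^2+O(\delta^3d).$$
Under $P_0$, the finitely many variables $\ell(2\delta u)$ with $u\in\pm L$ therefore converge jointly in law to $\varphi_\sigma(X-u)/\varphi_\sigma(X)$, where $X\sim N(0,\sigma^2)$. Their second moments $(1+4\kappa\delta^2u^2)^d$ are bounded.

The quantity $\mathrm{Bay}(P_w^+,P_w^-)$ is the expectation of a fixed Lipschitz function of these variables. It therefore converges to $\mathrm{Bay}(K\mu,K\nu)$, with $\mu$ and $\nu$ uniform on $L$ and $-L$. Up to a reflection and a translation, this is the extremal pair of Theorem 2. By dominated convergence, the limit tends to $\Theta(z)$ as $N\to\infty$. ∎

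## F Proof details of the sharp exponent

Put $\sigma^2=1/(4\kappa\delta^2d)$. The hypotheses of Theorem 4 say that $\sigma\to\infty$ and $\sigma^2=o(d)$. We must show that the gain is $e^{-(1+o(1))\pi^2\sigma^2}$. Fix $\varepsilon\in(0,\frac12)$. Constants may depend on $\varepsilon$ and $r$, but not on $S$.

### F.1 A classifier for every set of levels

Let $\delta(S)\ge\delta$ and $v=1/((1-\varepsilon)\kappa d)$. Apply Lemma 4 with noise variance $\sigma_1^2=v/(4\delta^2)=\sigma^2/(1-\varepsilon)$, with the sets $\pm S/(2\delta)$, and with $\chi=\mathbf 1\{\cos\pi u\ge0\}$. The Fourier series of the square wave gives
$$2K\chi(0)-1=1-2K\chi(1)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}e^{-\pi^2\sigma_1^2(2k+1)^2/2}\ \ge\ b:=\tfrac12e^{-\pi^2\sigma_1^2/2}.$$
So $f(\theta)=2\psi(\theta/(2\delta))-1$ takes values in $[-1,1]$, and $F=\varphi_{\sqrt v}*f$ satisfies $yF(ys)\ge b$ for $y=\pm1$ and $s\in S$. To use Lemma 2, we replace $F$ by a polynomial.

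**Removing high frequencies.** Fix a real Schwartz function $R$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $C_0=\|R\|_1$. Let $\Omega=\gamma d$, with $\gamma>0$ chosen below, and let $F_1$ be the convolution of $F$ with $\Omega R(\Omega\,\cdot)$.

Then $F-F_1=q*f$, where $\hat q(\omega)=e^{-v\omega^2/2}(1-\hat R(\omega/\Omega))$ vanishes for $|\omega|\le\Omega$. Since $v\Omega^2$ is a positive constant times $d$, for large $d$ we have
$$\|F-F_1\|_\infty\le\|q\|_1\le C(\|\hat q\|_2+\|\hat q'\|_2)\le e^{-cd}.\tag{6}$$

Also $F_1=\varphi_{\sqrt v}*f_1$ with $|f_1|\le C_0$. The numbers $F_1^{(k)}(\theta)\sqrt{v^k/k!}$ are the coefficients of $f_1(\theta+\sqrt v\,\cdot)$ in the orthonormal Hermite basis. Bessel's inequality gives
$$\sum_{k\ge0}F_1^{(k)}(\theta)^2\,v^k/k!\le C_0^2.\tag{7}$$

**Truncating.** The function $F_1$ is bounded by $C_0$ and has spectrum in $[-2\Omega,2\Omega]$. Bernstein's inequality gives $|F_1^{(j)}|\le C_0(2\Omega)^j$. Let $p$ be the Taylor polynomial of $F_1$ at $0$ of degree $m=\lfloor\varepsilon d\rfloor$. For $|\theta|\le1$ and $k\le m$, Taylor's theorem and the bound $x^j/j!\le e^{ex-j}$ yield
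$$\begin{aligned}(F_1-p)^{(k)}(\theta)^2\,\frac{v^k}{k!}&\le C_0^2\Big(\frac{(2\Omega)^{m+1-k}}{(m+1-k)!}\Big)^2\frac{(4\Omega^2v)^k}{k!}\\&\le C_0^2\,e^{4e\Omega+4e\Omega^2v-(m+1)}\ \le\ C_0^2\,e^{-\varepsilon d/2},\end{aligned}\tag{8}$$
provided $\gamma$ is small enough in terms of $\varepsilon$ and $\kappa$.

**The classifier.** Take $T$ from Lemma 2. For $k\le m$ we have $k!\,\kappa^k\binom dk\ge v^{-k}$. By (7) and (8), for large $d$,
$$\mathbb E_\theta T^2\le\sum_{k\le m}p^{(k)}(\theta)^2\,v^k/k!\le3C_0^2 .$$
By (6) and (8), $|p-F|$ is exponentially small in $d$ on $[-1,1]$, whereas $b=e^{-o(d)}$. Hence $y\,\mathbb E_{ys}T\ge b/2$ for large $d$. Lemma 3 now gives, uniformly in $S$,
$$V(S,d)-\Phi(r)\ge c\,e^{-\pi^2\sigma^2/(1-\varepsilon)}.\tag{9}$$

### F.2 A matching example

Let $N=\lceil2\pi\sigma^2/\sqrt\varepsilon\rceil$, $L=(\frac12+2\mathbb Z)\cap(-N,N)$ and $S=2\delta L$. Then $\delta(S)=\delta$, and $\max_{s\in S}|s|\le2\delta N=O(1/(\delta d))\to0$.

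Put $G(\zeta)=e^{-\varepsilon\zeta^2/(2\sigma^2)}$. Give the level $2\delta u$ the weight $G(u)/Z$, where $Z=\sum_{u\in L}G(u)\ge\frac12$ for large $\sigma$. The densities of $P_w^\pm$ relative to $P_0$ are
$$p_\pm=\frac1Z\sum_{u\in\pm L}G(u)\,\ell(2\delta u).$$

**A contour formula.** Let $\Gamma$ be the boundary of the rectangle $|\operatorname{Re}\zeta|\le N$, $|\operatorname{Im}\zeta|\le\pi\sigma^2$. The poles of $1/\cos\pi\zeta$ inside $\Gamma$ are the points of $\pm L$, with residues $\mp1/\pi$. Hence
$$|p_+-p_-|=\frac1{2Z}\Big|\oint_\Gamma\frac{G(\zeta)\,\ell(2\delta\zeta)}{\cos\pi\zeta}\,d\zeta\Big|.\tag{10}$$

**Bounds on the contour.** For $\zeta=\xi+it\in\Gamma$, choose $u\in L\cup(-L)$ with $|u-\xi|\le\frac12$. Then $p_++p_-\ge G(u)\ell(2\delta u)/Z$.

Write $1+2\delta\zeta\tau=(1+2\delta u\tau)+2\delta(\zeta-u)\tau$ and use $\mathbb E_0\tau=0$. Since $2\delta N\to0$, we eventually have
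$$\mathbb E_0\frac{|\ell(2\delta\zeta)|^2}{\ell(2\delta u)}=\Big(1+4\delta^2|\zeta-u|^2\,\mathbb E_0\frac{\tau^2}{1+2\delta u\tau}\Big)^d\le C\,e^{(1+\varepsilon)t^2/\sigma^2}.$$
From $u^2\le\frac32\xi^2+\frac34$ we get
$$|G(\zeta)|\,G(u)^{-1/2}\le C\exp\Big(\frac{\varepsilon t^2}{2\sigma^2}-\frac{\varepsilon\xi^2}{8\sigma^2}\Big).$$
Finally, $|\cos\pi\zeta|\ge e^{\pi|t|}/4$ on $\Gamma$, because $N$ is an integer and $\sigma$ is large.

Divide (10) by $\sqrt{p_++p_-}$ and apply Minkowski's inequality in $L^2(P_0)$. The bounds above give
$$\Big(\mathbb E_0\frac{(p_+-p_-)^2}{p_++p_-}\Big)^{1/2}\le C\oint_\Gamma\exp\Big(\frac{(1+2\varepsilon)t^2}{2\sigma^2}-\pi|t|-\frac{\varepsilon\xi^2}{8\sigma^2}\Big)|d\zeta| .$$

On the horizontal sides the exponent is at most $-(1-2\varepsilon)\pi^2\sigma^2/2$. On the vertical sides its first two terms have a nonpositive sum, and the third is at most $-\pi^2\sigma^2/2$. The contour has length $O(\sigma^2)$. By (3) and (4),
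$$V(S,d)-\Phi(r)\le C\sigma^4e^{-(1-2\varepsilon)\pi^2\sigma^2}.\tag{11}$$

Combine (9) and (11) with Lemma 1(iii), and let $\varepsilon\to0$. Since $\pi^2\sigma^2=\pi^2/(4\kappa\delta^2d)$, this proves Theorem 4. ∎
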